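# EXISTENCE, SCALARIZATION AND NUCLEARITY IN VECTOR OPTIMIZATION VIA IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which improvement sets $E$ guarantee that every vector optimization problem with a compact feasible set and a continuous objective has an $E$-optimal solution. The objective space is a Fréchet space ordered by a closed convex pointed cone. If the space is nuclear, in particular finite-dimensional, we prove that this happens exactly when every relatively compact subset of $E$ has a lexicographic linear scalarization. The same criterion holds in every Fréchet space if $E$ is convex or a cone. In every non-nuclear Fréchet space, and for every such ordering cone, we construct a closed co-radiant improvement set for which all these problems have solutions although the criterion fails. Thus the equivalence of existence and scalarization characterizes nuclearity among Fréchet spaces. So does the stability of solvability for compactly generated improvement sets. As an application, we obtain exact existence conditions for Benson weakly efficient solutions when the ordering cone is solid.

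**Keywords.** Improvement set; Existence conditions; Scalarization method; Co-radiant set; Nuclear space; Benson weakly efficient solution.

**2020 Mathematics Subject Classification.** 90C29, 90C48, 46A11, 49J27.

## 1. Introduction

An improvement set $E$ lists the changes of outcome that a decision maker counts as gains. A feasible point is $E$-optimal if no such gain is available from it. This notion is due to Chicco et al. [1], and Gutiérrez et al. [2] carried it over to general ordered spaces. It covers efficiency, weak efficiency and many kinds of approximate efficiency. However, the preference defined by $E$ need not be transitive, and so the usual existence proofs through Zorn's lemma are not available.

Let us review the existence theory. For convex cones, Corley [3] and Borwein [4] proved that compact sets have efficient points under closedness assumptions on the cone. Sterna-Karwat [5] then found a condition on a convex cone which, in metrizable spaces, is necessary and sufficient for every nonempty compact set to have an efficient point. For improvement sets, existence results were obtained in [1], by Chicco and Rossi [6], and by Oppezzi and Rossi [7]. Anh, Duoc and Thuy [8] studied Benson weakly efficient solutions of non-convex problems with compact feasible sets. They produced solutions by minimizing a linear functional that is nonnegative on $E$. Recently, Han [9] proved existence theorems in normed spaces without compactness, starting from a linear functional with a positive infimum on $E$.

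The separation step in [8] needs $E$ to be convex (see Example 6.1). This raises two questions. Which improvement sets, convex or not, make all compact problems solvable? And when all these problems are solvable, can this always be shown by linear scalarization?

We show that the second question is decided by the topology of the objective space. In a nuclear Fréchet space, all compact problems with continuous objectives are solvable if and only if each relatively compact subset of $E$ is lexicographically positive for a countable well-ordered family of continuous linear functionals. This carries the theorem of Sterna-Karwat over to arbitrary improvement sets in these spaces. In every other Fréchet space the equivalence fails, whichever closed convex pointed cone orders the space. In particular, every infinite-dimensional Banach space carries an improvement set for which all compact problems have solutions, although no continuous quasiconvex function is strictly monotone with respect to it.

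Two of our tools come from Banaszczyk's work on rearrangements of series [10, 11]: his permutation lemma, and a volume criterion for nuclearity obtained with M. Banaszczyk [12]. We use both in the form given by Bonet and Defant [13]. To these we add a construction of compact sets without optimal points that works for non-closed $E$, a volume estimate for walks whose steps may be lengthened arbitrarily, and an averaging argument that removes the ordering cone.

First, we prove the existence criterion in Section 3. Next, Section 4 establishes existence without scalarization in non-nuclear spaces, and Section 5 derives the characterization of nuclearity and its stability form. Finally, Section 6 treats finitely many objectives and Benson weakly efficient solutions.

## 2. Preliminaries

Throughout, $\mathbb Y\neq\{0\}$ is a real Fréchet space with dual $\mathbb Y^*$, and $K\subset\mathbb Y$ is a closed convex pointed cone, possibly with empty interior. Put $K^*:=\{\ell\in\mathbb Y^*:\ell\ge0\text{ on }K\}$. Since $K$ is closed and pointed, $K^*$ separates the points of $\mathbb Y$.

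A *disc* is a nonempty absolutely convex set. The closed disc generated by a relatively compact set is compact. For a seminorm $p$, we write $B_p:=\{y:p(y)\le1\}$. For $S\subset\mathbb Y$, an *$S$-walk* is a sequence $s_n=u_1+\dots+u_n$, $n\ge1$, with all $u_j\in S$.

The space $\mathbb Y$ is *nuclear* if its topology is given by Hilbert seminorms $p_1\le p_2\le\cdots$ such that the canonical maps $\mathbb Y_{n+1}\to\mathbb Y_n$ between the associated Hilbert spaces have Hilbert–Schmidt norm at most $1$. Its bounded sets are then relatively compact. Examples are $\mathbb R^m$, $\mathbb R^{\mathbb N}$ and $C^\infty[0,1]$. No infinite-dimensional Banach space is nuclear; see [14, Chapter 28].

**Definition 2.1.** [1, 2] A nonempty set $E\subset\mathbb Y$ is an *improvement set*, written $E\in\mathbf I_K$, if $0\notin E$ and $E+K=E$. It is *co-radiant* if $tE\subset E$ for all $t\ge1$.

**Definition 2.2.** Let $S\subset\mathbb Y$.

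(a) A *lexicographic scalarization* of $S$ is a family $(\ell_\alpha)_{\alpha<\gamma}$ in $\mathbb Y^*$, indexed by a countable ordinal, such that for each $u\in S$ the numbers $\ell_\alpha(u)$ are not all zero and the first nonzero one is positive.

(b) $S$ is *neutral* if it is nonempty and every $\ell\in\mathbb Y^*$ that is nonnegative on $S$ vanishes on $S$.

**Lemma 2.1.** *Let $S\subset\mathbb Y$.*

(a) *If $S$ is neutral, then $\{Ta:T>0,\ a\in\operatorname{conv}S\}$ is dense in the closed linear span of $S$. If also $\dim\mathbb Y<\infty$, then $0\in\operatorname{conv}S$.*

(b) *If $S$ is compact and $0\in\operatorname{cl}\operatorname{conv}S$, then $S$ has a neutral subset.*

(c) *If $S$ is relatively compact, then it has a lexicographic scalarization if and only if it has no neutral subset.*

*Proof.* (a) If either conclusion failed, the separation theorem would give a functional that is nonnegative on $S$ and not identically zero on its span.

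(b) The origin is the barycenter of a Radon probability measure on $S$ [15, Section 1]. The support of this measure is neutral.

(c) Let $(\ell_\alpha)$ scalarize $S$, and let $\emptyset\ne S'\subset S$. The first $\ell_\alpha$ that is not identically zero on $S'$ is nonnegative on $S'$. Hence $S'$ is not neutral.

Conversely, put $S_0=S$. As long as $S_\alpha\neq\emptyset$, choose $\ell_\alpha$ nonnegative and not identically zero on $S_\alpha$, and put $S_{\alpha+1}=S_\alpha\cap\ker\ell_\alpha$. Take intersections at limit ordinals. These are strictly decreasing relatively closed subsets of a separable metrizable space, so $S_\gamma=\emptyset$ for a countable $\gamma$. Then $(\ell_\alpha)_{\alpha<\gamma}$ scalarizes $S$. □

We now recall the two results mentioned in the introduction.

**Lemma 2.2.** ([10]; see [13, Lemma 1.4]) *Let $H_1\subset H_2\subset H_3$ be Hilbert spaces whose two inclusions have Hilbert–Schmidt norm at most $1/2$. Every finite family in the unit ball of $H_1$ with sum zero can be ordered so that all its partial sums lie in the unit ball of $H_3$.*

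For seminorms $p\le q$ and a subspace $L$ of finite dimension $d\ge1$ on which $p$ is a norm, put
$$v(L;q,p):=\left(\frac{\operatorname{vol}(B_q\cap L)}{\operatorname{vol}(B_p\cap L)}\right)^{1/d}\le1.$$

**Lemma 2.3.** ([12]; see [13, Corollary 3.3]) *If $\mathbb Y$ is not nuclear, then there is a continuous seminorm $p$ such that, for every continuous seminorm $q\ge p$,*
$$\sup_L\sqrt{\dim L}\;v(L;q,p)=\infty .$$

We use Lemma 2.2 through the following consequence.

**Lemma 2.4.** *Let $\mathbb Y$ be nuclear and $D\subset\mathbb Y$ be bounded. There is a compact disc $Z$ such that every finite family in $D$ with sum zero can be ordered with all partial sums in $Z$.*

*Proof.* For a positive sequence $a=(a_n)_{n\ge1}$, the space
$$H(a):=\Big\{y\in\mathbb Y:\sum_na_n^2p_n(y)^2<\infty\Big\}$$
is a Hilbert space whose unit ball is bounded in $\mathbb Y$. The map $H(a)\to\mathbb Y_{n+1}$ has norm at most $1/a_{n+1}$. Hence $\sum_ip_n(e_i)^2\le a_{n+1}^{-2}$ for every orthonormal system $(e_i)$ in $H(a)$.

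Put $a'_n=4^{-n}a_{n+1}$. The inclusion $H(a)\subset H(a')$ then has squared Hilbert–Schmidt norm at most $\sum_n16^{-n}<1/4$. Choose $a$ so that $D$ lies in the unit ball of $H(a)$, and apply Lemma 2.2 to $H(a)\subset H(a')\subset H(a'')$. The closure in $\mathbb Y$ of the unit ball of $H(a'')$ is the required disc. □

## 3. An Existence Criterion for Vector Optimization Problems via Improvement Sets

For a nonempty set $A$ and a mapping $f:A\to\mathbb Y$, consider
$$\text{(VOP)}\qquad\min\ f(x)\quad\text{subject to}\quad x\in A.$$

**Definition 3.1.** Let $E\in\mathbf I_K$. A point $x_0\in A$ is an *$E$-optimal solution* of (VOP) if $f(x_0)-f(x)\notin E$ for all $x\in A$. We call $E$ *solvable* if (VOP) has an $E$-optimal solution whenever $A$ is a compact space and $f$ is continuous.

Problem (VOP) has no $E$-optimal solution exactly when $f(A)\subset f(A)+E$. Thus $E$ is solvable if and only if no nonempty compact set $C\subset\mathbb Y$ satisfies
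$$C\subset C+E.\tag{3.1}$$
The simplest sets with this property come from an observation of Schneider [16].

**Lemma 3.1.** *If $0\in P:=\operatorname{conv}\{u_1,\dots,u_r\}$, then $C:=(r-1)P$ satisfies $C\subset C+\{u_1,\dots,u_r\}$.*

*Proof.* Each $y\in C\subset rP$ has the form $\sum_it_iu_i$ with $t_i\ge0$ and $\sum_it_i=r$. Some $t_i$ is at least $1$, and then $y-u_i\in C$. □

In infinite dimensions, a neutral set need not contain $0$ in its convex hull. Nor is it enough to find a relatively compact sequence of successive improvements: when $E$ is not closed, its limit points may be optimal. The next lemma deals with all limit points at once.

**Lemma 3.2.** *Let $E\subset\mathbb Y$, let $L$ be a closed subspace, and let $Z\subset L$ be a compact disc. Assume that, for every $y\in L$ and every open disc $V\subset\mathbb Y$, there are $n\ge1$, vectors $u_1,\dots,u_n\in E\cap L$ and numbers $t_1,\dots,t_n\in[0,1]$, with $t_n=0$, such that*
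$$y-(u_1+\dots+u_j)\in t_jy+Z+V,\qquad j=1,\dots,n.\tag{3.2}$$
*Then some nonempty compact set $C$ satisfies* (3.1).

*Proof.* Let $V_1\supset V_2\supset\cdots$ be a base of neighborhoods of zero consisting of open discs. We construct compact sets $Q_m,C_m\subset L$, beginning with $Q_0:=2Z$.

Suppose that $Q_m$ is given. For fixed $u_j$, $t_j$ and $V$, condition (3.2) is open in $y$. Hence $Q_m$ is a finite union of compact pieces $Q$, on each of which a single choice of $n,u_j,t_j$ satisfies (3.2) with $V=V_{m+1}$. For such a piece, write $s_0=0$ and $s_j=u_1+\dots+u_j$. Let $C_m$ be the union, over all pieces, of the sets $Q-s_j$ with $0\le j<n$. Let $Q_{m+1}$ be the union of the sets $Q-s_n$. Then
$$Q_m\subset C_m\subset(C_m\cup Q_{m+1})+E,\qquad Q_{m+1}\subset Z+V_{m+1}.$$
Consequently, $C:=\bigcup_{m\ge0}C_m$ contains $2Z$ and satisfies (3.1).

For $m\ge1$, (3.2) also gives
$$C_m\subset[0,1]Q_m+Z+V_{m+1}\subset2Z+2V_m.$$
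Therefore, a sequence in $C$ either has infinitely many terms in one compact set $C_m$, or has a subsequence converging to a point of $2Z\subset C$. So $C$ is compact. □

**Proposition 3.1.** *Let $E\subset\mathbb Y$ contain a relatively compact neutral set. Assume that one of the following conditions holds:*

(i) *$\mathbb Y$ is nuclear;*

(ii) *$E$ is convex;*

(iii) *$tE\subset E$ for all $0<t\le1$.*

*Then some nonempty compact set $C$ satisfies* (3.1).

*Proof.* Let $S\subset E$ be relatively compact and neutral. Let $L$ be its closed span and $D\subset L$ the compact disc that it generates. Put $Z:=D$ in cases (ii) and (iii). In case (i), put $Z:=D+(Z_0\cap L)$, where $Z_0$ is given by Lemma 2.4 for $2D$.

Fix $y\in L$ and an open disc $V$. By Lemma 2.1(a), there are $T>0$ and a list $w_1,\dots,w_N\in S$, with repetitions allowed, whose mean $a$ satisfies $y-Ta\in V$. It suffices to find $u_1,\dots,u_n\in E\cap L$ and $\tau_j\in[0,1]$, with $\tau_n=1$, such that
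$$u_1+\dots+u_j-\tau_jTa\in Z,\qquad j=1,\dots,n.\tag{3.3}$$
Indeed, (3.2) then holds with $t_j=1-\tau_j$, and Lemma 3.2 applies.

*Case* (i). Put $n=\lceil T\rceil$, and repeat the list so that $N\ge n$. The vectors $w_i-a$ lie in $2D$ and have sum zero. After reordering, $w_1+\dots+w_j-ja\in Z_0\cap L$ for all $j$. Take $u_j=w_j$ and $\tau_j=\min\{j/T,1\}$ for $j\le n$. Since $ja-\tau_jTa\in[0,1]a\subset D$, we obtain (3.3).

*Case* (ii). Take the same $n$ and $\tau_j$, and put $u_j=a\in E$.

*Case* (iii). Choose an integer $M\ge2T$ and put $n=MN$. Run through the list $M$ times, multiplying each term by $T/n$, and take $\tau_j=j/n$. The left-hand side of (3.3) lies in $(T/n)\,2ND\subset D$. □

We can now state the criterion.

**Theorem 3.1.** *Let $E\in\mathbf I_K$. If every relatively compact subset of $E$ has a lexicographic scalarization, then $E$ is solvable. The converse holds under any one of the conditions* (i)–(iii) *of Proposition 3.1.*

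*Proof.* Let $A$ be compact and $f$ be continuous. Take a lexicographic scalarization $(\ell_\alpha)_{\alpha<\gamma}$ of $E\cap(f(A)-f(A))$. Put $A_0=A$, let $A_{\alpha+1}$ be the set of minimizers of $\ell_\alpha\circ f$ on $A_\alpha$, and take intersections at limit ordinals. By compactness, there is $x_0\in A_\gamma$.

Suppose that $u=f(x_0)-f(x)\in E$ for some $x\in A$, and let $\alpha$ be the first index with $\ell_\alpha(u)\ne0$. Since $\ell_\beta(f(x))=\ell_\beta(f(x_0))$ for $\beta<\alpha$, we have $x\in A_\alpha$. But $\ell_\alpha(f(x))<\ell_\alpha(f(x_0))$, which contradicts $x_0\in A_{\alpha+1}$. Hence $x_0$ is $E$-optimal.

The converse follows from Lemma 2.1(c) and Proposition 3.1. □

**Remark 3.1.** When $E\cup\{0\}$ is a pointed convex cone, Theorem 3.1 is a dual form of the Fréchet case of Sterna-Karwat's theorem [5], and the sufficiency argument is in the spirit of that work. The main new point is the necessity in case (i), where $E$ need not be convex, closed, conic, or closed under addition.

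**Example 3.1.** Let $\mathbb Y=\mathbb R^2$ and $K=\mathbb R^2_+$. The improvement set $\{y:y_1+y_2>0\}\cup\{(1,-1)\}$ is solvable. It is scalarized by $y_1+y_2$ followed by $y_1$, but by no single functional.

For $E=\{(1,-1),(-\sqrt2,\sqrt2)\}+K$, no nonempty finite sum of elements of $E$ is zero. So every problem with finitely many feasible points has a solution. Nevertheless, $E$ is not solvable, by Lemma 3.1.

## 4. Existence without Scalarization in Non-nuclear Spaces

We now show that condition (i) cannot be weakened. We begin with walks that must fill a definite volume, however their steps are lengthened. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and measure diameters in the maximum norm.

**Lemma 4.1.** *Let $d\ge1$, $W>0$ and $0<\rho<1$. There are $n\in\mathbb N$ and $a\in\mathbb R^d$, with $a_1=1/2$ and $0<a_i\le2^{-i}$, with the following property. If $\{x_0,\dots,x_n\}\subset\mathbb R^d$ has diameter at most $W$ and*
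$$x_j-x_{j-1}\in[1,\infty)\{e_1,\dots,e_d,-a\},\qquad j=1,\dots,n,$$
*then $\operatorname{vol}\operatorname{conv}\{x_0,\dots,x_n\}\ge\rho$.*

*Proof.* For $d=1$, take $n>2W$. The steps cannot all be negative, so one of them has length at least $1$.

Assume the lemma in dimension $d$. Fix $\rho<\rho'<1$, and take $a,n$ corresponding to $(d,W,\rho')$. Put $M=n(\lceil W\rceil+2)$. For $0<\delta\le\min\{2^{-d-1},1/(2MW)\}$, consider finite sequences in $\mathbb R^{d+1}$ of diameter at most $W$ with steps in
$$[1,\infty)\{e_1,\dots,e_{d+1},-(a,\delta)\}.$$
Call the last coordinate the *height*. Call a step a *jump* if it is a multiple of $e_{d+1}$, and a *descent* if it is a multiple of $-(a,\delta)$. Since $a_1=1/2$, a descent lowers the height by an amount between $\delta$ and $2W\delta$. We make two observations.

First, there is $n_\delta$ such that any $n_\delta$ consecutive steps contain a jump. Indeed, each step other than a descent raises the sum of the coordinates by at least $1$. Thus every run of more than $(d+1)W$ steps contains a descent. A sufficiently long run without jumps would therefore lower the height by more than $W$.

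Second, any $M$ consecutive steps contain a run of $n$ steps without jumps. Indeed, their descents lower the height by at most $1$ in total, so they include at most $W+1$ jumps.

We claim that the vector $(a,\delta)$ and the length $n_\delta+2M$ work for some $\delta$. Otherwise, for each $\delta$ take a sequence of this length whose convex hull has volume less than $\rho$. Choose a jump among its middle $n_\delta$ steps. Choose a run of $n$ steps without jumps among the $M$ steps preceding it, and another among the $M$ steps following it. Let $P_\delta$ and $P'_\delta$ be the $(n+1)$-tuples of points of these runs.

By the induction hypothesis, the projection of each tuple to $\mathbb R^d$ has a convex hull of volume at least $\rho'$. Within each tuple the height varies by at most $2nW\delta$. Every point of $P'_\delta$ is higher than every point of $P_\delta$ by at least $1-4MW\delta$.

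After translations, these tuples converge to tuples $P,P'$ along some sequence $\delta\to0$. The sets $\operatorname{conv}P$ and $\operatorname{conv}P'$ lie in horizontal hyperplanes at distance at least $1$, and each has $d$-dimensional volume at least $\rho'$. By the Brunn–Minkowski inequality, so does every horizontal section of $\operatorname{conv}(P\cup P')$ between them. Hence
$$\operatorname{vol}\operatorname{conv}(P\cup P')\ge\rho'>\rho.$$
This is a contradiction, because the volume of the convex hull of $2n+2$ points depends continuously on the points. □

The next estimate is a standard one of Dvoretzky–Rogers type.

**Lemma 4.2.** *Every origin-symmetric convex body $B\subset\mathbb R^d$ contains vectors $b_1,\dots,b_d$ with*
$$|\det(b_1,\dots,b_d)|^{1/d}\ge\tfrac17\sqrt d\,(\operatorname{vol}B)^{1/d}.$$

*Proof.* We may assume that the Euclidean unit ball is the ellipsoid of least volume containing $B$. Then $\operatorname{vol}B\le(2\pi e/d)^{d/2}$. By John's theorem [17], there are unit vectors $w_j\in B$ and numbers $c_j>0$ with $\sum_jc_jw_jw_j^{\top}=I$ and $\sum_jc_j=d$. The Cauchy–Binet formula gives
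$$1=\sum_{|J|=d}\Big(\prod_{j\in J}c_j\Big)\det(w_j:j\in J)^2\le\frac{d^d}{d!}\max_J\det(w_j:j\in J)^2.$$
So one of the determinants has modulus at least $e^{-d/2}$. It remains to note that $e\sqrt{2\pi}<7$. □

**Lemma 4.3.** *Let $\mathbb Y$ be non-nuclear. There are a continuous seminorm $p$ and a compact disc $D\subset B_p$ with the following property. For every subspace $N$ of finite codimension in $\operatorname{span}D$ and every $R>0$, there are $n\in\mathbb N$ and a finite set $F\subset D\cap N$ such that $0\in\operatorname{conv}F$ and every $[1,\infty)F$-walk satisfies $\max_{j\le n}p(s_j)>R$.*

*Proof.* Take $p$ from Lemma 2.3, and let $p\le q_1\le q_2\le\cdots$ be seminorms defining the topology. Choose subspaces $L_j$, of dimension $d_j$, with $\sqrt{d_j}\,v(L_j;q_j,p)\ge4^j$. The compact sets $2^{-j}(B_{q_j}\cap L_j)$ shrink to $0$, so they generate a compact disc $D\subset B_p$.

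Let $q\ge p$ be the gauge of $D$ on $\operatorname{span}D$, and write $v(L)=v(L;q,p)$. Then $\sqrt{d_j}\,v(L_j)\ge2^j$. In particular, $d_j\to\infty$ and $v(L_j)\ge1/d_j$.

Let $L$ be a subspace of $\operatorname{span}D$ of dimension $d\ge2$ on which $p$ is a norm, and let $L'=\ker\varphi$ be a hyperplane of $L$. Let $h_q\le h_p$ be the maxima of $\varphi$ on $B_q\cap L$ and $B_p\cap L$. Among parallel sections of a symmetric convex body, the central one has the largest volume. Also, $B_p\cap L$ contains a double cone over $B_p\cap L'$. With compatible normalizations of volume, this gives
$$\operatorname{vol}(B_q\cap L)\le2h_q\operatorname{vol}(B_q\cap L'),\qquad\operatorname{vol}(B_p\cap L)\ge\frac{2h_p}{d}\operatorname{vol}(B_p\cap L').$$
Hence $v(L)^d\le d\,v(L')^{d-1}$.

Let $N$ have codimension $m$. For large $j$, choose $L'_j\subset L_j\cap N$ of dimension $d_j-m$. Applying the last inequality $m$ times, we obtain
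$$v(L'_j)\ge d_j^{-2m/(d_j-m)}\,v(L_j).$$
The factor on the right tends to $1$. So there is $L\subset N$, of some dimension $d$, with $\sqrt d\,v(L)>14R$.

Apply Lemma 4.2 to $D\cap L$, and identify $L$ with $\mathbb R^d$ through the resulting basis $b_1,\dots,b_d\in D$. In these coordinates,
$$1\ge\tfrac17\sqrt d\,v(L)\operatorname{vol}(B_p\cap L)^{1/d}>2R\operatorname{vol}(B_p\cap L)^{1/d}.$$
Thus the convex body $G:=RB_p\cap L$ has volume less than $1/2$. Take $a,n$ from Lemma 4.1 with $W=\operatorname{diam}G$ and $\rho=1/2$, and put
$$F:=\Big\{b_1,\dots,b_d,\ -\sum_ia_ib_i\Big\}\subset D\cap N.$$
Then $0\in\operatorname{conv}F$, and the points $0,s_1,\dots,s_n$ of a $[1,\infty)F$-walk cannot all lie in $G$. □

An improvement set also contains all translates of its elements by $K$. The next lemma shows that these extra steps can be discarded. Let $\sigma$ be the weakest topology on $\mathbb Y$ for which all members of $K^*$ are continuous. It is Hausdorff.

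**Lemma 4.4.** *Let $S$ be compact, with $(\operatorname{cl}\operatorname{conv}S)\cap(-K)\subset\{0\}$. Let $B$ be a nonempty bounded set with $B\subset B+S+K$. Then some $S$-walk lies in the $\sigma$-closure of $B-B$.*

*Proof.* Choose $y_n\in B$, $u_n\in S$ and $k_n\in K$ with $y_{n-1}-y_n=u_n+k_n$. The means of the first $N$ terms satisfy
$$\bar u_N+\bar k_N=(y_0-y_N)/N\to0.$$
Every cluster point of the relatively compact sequence $(\bar u_N)$ lies in $(\operatorname{cl}\operatorname{conv}S)\cap(-K)$. Therefore $\bar u_N\to0$ and $\bar k_N\to0$.

Let $\Psi\subset K^*$ be finite and let $m\ge1$. The nonnegative numbers $\sum_{\psi\in\Psi}\psi(k_n)$ have means tending to zero. Hence there is $n=n(\Psi,m)$ for which the $m$ of them with indices $n+1,\dots,n+m$ have sum at most $1/m$. Consequently,
$$\big|\psi\big(u_{n+1}+\dots+u_{n+j}-(y_n-y_{n+j})\big)\big|\le1/m,\qquad\psi\in\Psi,\ j\le m.$$
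The sequences $(u_{n(\Psi,m)+j})_{j\ge1}$ form a net, indexed by $(\Psi,m)$, in the compact space $S^{\mathbb N}$. By the last inequality, every partial sum of a cluster point of this net is a $\sigma$-limit of elements of $B-B$. □

**Theorem 4.1.** *Assume that $\mathbb Y$ is not nuclear. Then there is a compact set $S$ with $0\in\operatorname{cl}\operatorname{conv}S$ such that*
$$E:=[1,\infty)S+K$$
*is a closed co-radiant improvement set, and* (VOP) *has an $E$-optimal solution in each of the following cases:*

(i) *$f(A)$ is relatively weakly compact;*

(ii) *$f(A)$ is bounded and $K^*-K^*=\mathbb Y^*$.*

*In particular, $E$ is solvable, while its compact subset $S$ has no lexicographic scalarization.*

*Proof.* Take $p$ and $D$ from Lemma 4.3, and put $X=\operatorname{span}D$.

*Step 1: a subspace that avoids $K$.* The set $D\setminus\{0\}$ is separable and metrizable, and $K^*$ separates points. So there are $\psi_1,\psi_2,\ldots\in K^*$ with no common zero in $D\setminus\{0\}$. Scale them so that $|\psi_j|\le2^{-j}$ on $D$. Then $\lambda:=\sum_j\psi_j$ is linear on $X$, continuous on $D$, and positive on $(K\cap X)\setminus\{0\}$. Hence $D_0:=D\cap\ker\lambda$ is a compact disc that meets $-K$ only at $0$.

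*Step 2: the set $S$.* We choose numbers $\varepsilon_m>0$, integers $n_m$ and finite sets $F_m$ by induction. Let $G_m$ be the span of $F_1\cup\dots\cup F_{m-1}$. There are a subspace $N_m$ of finite codimension in $X$ and $c_m\ge1$ such that
$$p(y)\le c_m\,p(y+z),\qquad y\in N_m,\ z\in G_m.\tag{4.1}$$
To see this, take a complement $G'$ of $G_m\cap\ker p$ in $G_m$. The Hahn–Banach theorem gives a projection $Q$ of $X$ onto $G'$ with $p\circ Q\le c\,p$ for some $c$. Then $N_m=\ker Q$ and $c_m=1+c$ satisfy (4.1).

Choose $\varepsilon_m\le2^{-m}$ with $\varepsilon_mn_i\le2^{-m}$ for all $i<m$. Apply Lemma 4.3 to $N_m\cap\ker\lambda$ and $R=mc_m/\varepsilon_m$, and multiply the resulting set by $\varepsilon_m$. We obtain $n_m$ and $F_m\subset\varepsilon_mD_0\cap N_m$, with $0\in\operatorname{conv}F_m$, such that
$$\max_{j\le n_m}p(s_j)>mc_m\quad\text{for every }[1,\infty)F_m\text{-walk}.\tag{4.2}$$
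Define
$$S:=\Big\{\sum_{m\ge1}u_m:u_m\in F_m\Big\}\subset D_0.$$
The series converge uniformly, so $S$ is a continuous image of $\prod_mF_m$ and is compact. Since $0\in\operatorname{conv}(F_1+\dots+F_m)$ and the remaining tails lie in $2^{-m}D_0$, we have $0\in\operatorname{cl}\operatorname{conv}S$.

We claim that, for each $T\ge1$,
$$p\text{ is unbounded on every }[1,T]S\text{-walk}.\tag{4.3}$$
Let the steps be $t_i\sum_ru_{i,r}$, with $t_i\in[1,T]$ and $u_{i,r}\in F_r$. Given $m$, (4.2) provides $j\le n_m$ with $p(\sum_{i\le j}t_iu_{i,m})>mc_m$. The terms with $r<m$ contribute an element of $G_m$ to $s_j$. Those with $r>m$ contribute a vector of seminorm at most $Tn_m\sum_{r>m}\varepsilon_r\le T$. By (4.1), $p(s_j)>m-T$. This proves (4.3).

*Step 3: existence of solutions.* By (4.3), $0\notin S$. Hence $S\cap(-K)=\emptyset$ and $0\notin E$. Clearly $E+K=E$, and $E$ is co-radiant.

If a sequence $t_nu_n+k_n$ is bounded, where $t_n\ge1$, $u_n\in S$ and $k_n\in K$, then $(t_n)$ is bounded. Otherwise, division by $t_n$ and passage to a subsequence would give a point of $S\cap(-K)$. It follows that $E$ is closed, and that each bounded subset of $E$ lies in $[1,T]S+K$ for some $T$.

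Let $B=f(A)$ satisfy (i) or (ii), and suppose that there is no $E$-optimal solution. Since $B$ is bounded, $B\subset B+[1,T]S+K$ for some $T$. The closed convex hull of $[1,T]S$ lies in $TD_0$, so it meets $-K$ only at $0$. By Lemma 4.4, some $[1,T]S$-walk lies in the $\sigma$-closure of $B-B$.

This closure is bounded. In case (i), the weak closure of $B-B$ is weakly compact, hence bounded and $\sigma$-closed. In case (ii), $\sigma$ is the weak topology. This contradicts (4.3).

The last assertion follows from Lemma 2.1(b) and (c). □

**Remark 4.1.** Case (i) covers all problems with bounded image in a reflexive Banach space. Case (ii) covers all such problems in a Banach lattice with its positive cone. Yet no functional has a positive infimum on $E$, so the separation hypothesis of [9] fails.

Convex scalarization fails as well. No continuous quasiconvex $\varphi:\mathbb Y\to\mathbb R$ satisfies $\varphi(y-e)<\varphi(y)$ for all $y\in\mathbb Y$ and $e\in E$. Otherwise $c:=\max_{u\in S}\varphi(-u)<\varphi(0)$, and the closed convex set $\{\varphi\le c\}$ would contain $-S$ but not $0$.

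Let us give an explicit example of this behavior.

**Example 4.1.** Let $\mathbb Y=L^2(\mathbb R/\mathbb Z)$ with its positive cone $K$. Let $u_\theta(x)=\{x-\theta\}-\frac12$, where $\{\cdot\}$ is the fractional part. Put $S=\{u_\theta:\theta\in\mathbb R/\mathbb Z\}$ and $E=[1,\infty)S+K$. The set $S$ is compact, and $0=\int u_\theta\,d\theta\in\operatorname{cl}\operatorname{conv}S$. We show that every problem with bounded image has an $E$-optimal solution.

All functions in the closed span of $S$ have mean zero, so this span meets $-K$ only at $0$. By Step 3 above, it suffices to prove (4.3) for the $L^2$-norm and integers $T$. Suppose that $s_n=\sum_{j\le n}t_ju_{\theta_j}$ is bounded, with $t_j\in[1,T]$. Fix a Banach limit $\operatorname{LIM}$, and define $\alpha_k=\operatorname{LIM}_n|\hat s_n(k)|^2$ in terms of the Fourier coefficients. Then $\sum_k\alpha_k<\infty$.

For $N\ge1$, put $H=2T^2N$ and $w_k=\sum_{j=n+1}^{n+N}t_je^{-2\pi ik\theta_j}$. Positivity of the Fejér kernel gives $\sum_{|k|<H}|w_k|^2\ge HN$, while $|w_0|^2\le T^2N^2$. For $k\ne0$, we have $|w_k|=2\pi|k|\,|\hat s_{n+N}(k)-\hat s_n(k)|$. Taking Banach limits in $n$, we obtain
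$$N^2\le16\pi^2\sum_{0<|k|<2T^2N}k^2\alpha_k.$$
By dominated convergence, the right-hand side is $o(N^2)$, which is a contradiction.

For $T=1$, this unboundedness is a qualitative form of the theorems of Roth [18] and Proinov [19] on irregularities of distribution.

## 5. Stability of Solvability and a Characterization of Nuclear Spaces

We first treat problems with bounded image. In nuclear spaces, the separation hypothesis of [9], restricted to bounded subsets of $E$, turns out to be necessary.

**Theorem 5.1.** *Assume that $\mathbb Y$ is nuclear and $E\in\mathbf I_K$. Then the following statements are equivalent:*

(a) (VOP) *has an $E$-optimal solution whenever $f(A)$ is bounded;*

(b) *for every nonempty bounded $S\subset E$, there is $\ell\in K^*$ with $\inf_S\ell>0$.*

*Proof.* Assume (b), and let $f(A)$ be bounded. Choose $\ell$ and $\delta>0$ with $\ell\ge\delta$ on $E\cap(f(A)-f(A))$. Every $x_0$ with $\ell(f(x_0))<\inf_A\ell\circ f+\delta$ is $E$-optimal.

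Assume that (b) fails for $S$. As $S$ is relatively compact, the convex set $\operatorname{cl}\operatorname{conv}S+K$ is closed. It contains $0$, since a functional strictly separating it from $0$ would belong to $K^*$. Replacing $S$ by $S+k\subset E$ for a suitable $k\in K$, we may assume that $0\in\operatorname{cl}\operatorname{conv}S$.

Lemma 2.1(b) and Proposition 3.1, applied to $\operatorname{cl}S$, give a nonempty compact $C\subset C+\operatorname{cl}S$. Hence there is a bounded walk with steps $u_n\in\operatorname{cl}S$. Choose $u'_n\in S$ with $p_n(u'_n-u_n)\le2^{-n}$. Then $f(n):=-(u'_1+\dots+u'_n)$ is bounded on $A=\mathbb N$, and $f(n)-f(n+1)\in E$ for all $n$. So (a) fails. □

An improvement set is rarely known exactly, so it is natural to ask whether solvability survives small errors in it.

**Definition 5.1.** A set $E\in\mathbf I_K$ is *stably solvable* if $E+V$ is a solvable improvement set for some open neighborhood $V$ of zero. It is *compactly generated* if $E=S+K$ with $S$ compact.

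**Lemma 5.1.** *A set $E\in\mathbf I_K$ is stably solvable if and only if $\inf_E\ell>0$ for some $\ell\in K^*$.*

*Proof.* If $\delta:=\inf_E\ell>0$, then $\ell$ is positive on $E+\{y:|\ell(y)|<\delta\}$, and Theorem 3.1 applies.

Conversely, let $E+V$ be solvable. By Lemma 3.1, the open convex set $\operatorname{conv}(E+V)$ does not contain $0$, so some $\ell\in\mathbb Y^*$ is positive on it. Choose $v\in V$ with $\ell(v)<0$. Then $\ell\ge-\ell(v)>0$ on $E$, and $E+K=E$ gives $\ell\in K^*$. □

Combining the preceding sections, we obtain the main result.

**Theorem 5.2.** *Let $\mathbb Y$ be a real Fréchet space and let $K\subset\mathbb Y$ be any closed convex pointed cone. The following statements are equivalent:*

(a) *$\mathbb Y$ is nuclear;*

(b) *a set $E\in\mathbf I_K$ is solvable if and only if each of its relatively compact subsets has a lexicographic scalarization;*

(c) *for every closed, co-radiant and solvable $E\in\mathbf I_K$ and every nonempty compact $S\subset E$, there is $\ell\in K^*$ with $\min_S\ell>0$;*

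(d) *every compactly generated solvable improvement set is stably solvable.*

*Proof.* Theorem 3.1 shows that (a) implies (b).

Assume (b), and let $S$ be a nonempty compact subset of a solvable set $E$. For each $k\in K$, the compact set $S+k\subset E$ has a lexicographic scalarization. By Lemma 2.1(b) and (c), $0\notin\operatorname{cl}\operatorname{conv}S+k$. Thus $0$ lies outside the closed convex set $\operatorname{cl}\operatorname{conv}S+K$. Separation gives $\ell\in K^*$ with $\inf_{S+K}\ell>0$. This proves (c) and, by Lemma 5.1, also (d).

Finally, suppose that $\mathbb Y$ is not nuclear, and take $S$ and $E$ from Theorem 4.1. Since $0\in\operatorname{cl}\operatorname{conv}S$, statement (c) fails. The improvement set $S+K\subset E$ is solvable, but by Lemma 5.1 it is not stably solvable. So (d) fails too. □

## 6. Two Practical Cases

For finitely many objectives, the criterion takes an elementary form and can be tested on linear problems.

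**Corollary 6.1.** *Let $\mathbb Y=\mathbb R^m$ and $E\in\mathbf I_K$. The following statements are equivalent:*

(a) *$E$ is solvable;*

(b) *every linear problem on a nonempty polytope has an $E$-optimal solution;*

(c) *$0\notin\operatorname{conv}E$;*

(d) *$E$ has a lexicographic scalarization with at most $m$ functionals.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 3.1. Under (c), $E$ has no neutral subset, by Lemma 2.1(a). The recursion in the proof of Lemma 2.1(c), started from $E$, lowers the dimension of $\operatorname{span}S_\alpha$ at each step. Since $0\notin E$, it ends after at most $m$ steps, which gives (d). Theorem 3.1 shows that (d) implies (a). □

We do not know whether problems with convex images suffice as tests in every infinite-dimensional nuclear Fréchet space.

Now assume that $\operatorname{int}K\ne\emptyset$. Following [8], a point $x_0\in A$ is a *Benson weakly efficient solution* if
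$$\operatorname{cl}\operatorname{cone}(f(A)-f(x_0)+E)\cap(-\operatorname{int}K)=\emptyset,$$
where $\operatorname{cone}M=[0,\infty)M$. The set $-\operatorname{int}K$ is open, is invariant under positive scalings, and does not contain $0$. Moreover, $\operatorname{int}E=E+\operatorname{int}K$. Hence these solutions are exactly the $(\operatorname{int}E)$-optimal solutions.

Let $\nu(E)$ be the least number of points of $\operatorname{int}E$ whose convex hull contains $0$, with $\nu(E)=\infty$ if there are no such points. Recall that $f$ is *$K$-lower semicontinuous* if, for each $x\in A$ and each neighborhood $U$ of $f(x)$, we have $f(x')\in U+K$ for all $x'$ near $x$. On a convex set, $f$ is *$K$-convex* if $\sum_i\lambda_if(z_i)-f(\sum_i\lambda_iz_i)\in K$ for all convex combinations.

**Theorem 6.1.** *Assume that $\operatorname{int}K\neq\emptyset$ and $E\in\mathbf I_K$.*

(a) *Benson weakly efficient solutions exist for all compact $A$ and all $K$-lower semicontinuous $f$ if and only if $\nu(E)=\infty$. This holds if and only if some $\ell\in K^*\setminus\{0\}$ is nonnegative on $E$.*

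(b) *Let $n\ge1$. Such solutions exist for all compact convex $A\subset\mathbb R^n$ and all $K$-convex, $K$-lower semicontinuous $f$ if and only if $n\le\nu(E)-2$.*

*Proof.* If $\nu(E)<\infty$, Lemma 3.1 gives a polytope $C\ni0$ of dimension at most $\nu(E)-1$ with $C\subset C+\operatorname{int}E$. This is a linear problem in at most $\nu(E)-1$ variables without a solution. Necessity follows in both parts.

(a) By separation, $\nu(E)=\infty$ holds exactly when some $\ell\in\mathbb Y^*$ is positive on $\operatorname{int}E$. Since $E\subset\operatorname{cl}\operatorname{int}E$ and $E+K=E$, this means that $\ell\in K^*\setminus\{0\}$ and $\ell\ge0$ on $E$. As in [8], the function $\ell\circ f$ is then lower semicontinuous, and any of its minimizers is a solution.

(b) Suppose that such a problem in $\mathbb R^n$ has no solution. The sets
$$O_z:=\{x\in A:f(x)-f(z)\in\operatorname{int}E\},\qquad z\in A,$$
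are open in $A$ and cover it. Take a partition of unity $(\beta_i)$ subordinate to a finite subcover $(O_{z_i})$. By Brouwer's theorem, $x\mapsto\sum_i\beta_i(x)z_i$ has a fixed point $\bar x$. By Carathéodory's theorem, $\bar x=\sum_i\lambda_iz_i$ is a convex combination of at most $n+1$ points with $\bar x\in O_{z_i}$.

Put $k=\sum_i\lambda_if(z_i)-f(\bar x)\in K$. The points $f(\bar x)-f(z_i)+k$ belong to $\operatorname{int}E$, and their combination with the weights $\lambda_i$ is $0$. Hence $\nu(E)\le n+1$. □

Part (b) is the counterpart, for improvement sets, of the dimension bounds for voting equilibria due to Greenberg [20] and Schofield [21]. The fixed point argument is standard in that literature.

**Example 6.1.** Let $K=\mathbb R^3_+$, and let $E$ consist of the vectors with at least two positive coordinates. This is an open improvement set with $E\cap(-\operatorname{int}K)=\emptyset$. Let $f$ be the identity on
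$$A=\{(0,1,2),\,(1,2,0),\,(2,0,1)\}.$$
Each point of $A$ is improved by another one, so there is no Benson weakly efficient solution. Thus the existence statement in [8, Theorem 3.1] needs an additional assumption. Convexity of $E$ suffices, and Theorem 6.1(a) gives the exact condition.

Any two points of $E$ share a positive coordinate, so here $\nu(E)=3$. By Theorem 6.1(b), every $K$-convex, $K$-lower semicontinuous problem on a compact interval has a solution, while some linear problem in two variables has none.
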